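# The Price of a Finite Context in Latent Auto-Regressive Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent auto-regressive (AR) bandit, one hidden AR process of order $k$ drives the mean rewards of all actions. Trella et al. (2024) reduce this problem to a contextual bandit whose context is the last $s$ actions and rewards. We determine, up to logarithmic factors, how much regret this context must cost. In the worst case, the best possible excess regret per round over the Kalman filter agent is $k/s$ for $2\le k\le s$, and $s^{-3/2}$ for $k=1$. The lower bounds allow nonlinear rules, knowledge of the parameters, and refitting on the whole history at a vanishing fraction of rounds. The matching algorithm stores a filter in its own actions and needs no stability margin. Truncated filters cannot beat $\sqrt{k/s}$. For a slowly drifting unit-variance AR(1) state with noise level $\sigma_z$, the optimal excess regret is $\sigma_z/s$ for contexts shorter than the filter's memory. A context of length polylogarithmic in $1/\sigma_z$ therefore suffices, whereas a truncated filter needs length of order $1/\sigma_z$.

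## 1 Introduction

A bandit agent that cannot observe the state behind its rewards can use recent history in place of that state. Trella et al. (2024) develop this idea for a latent AR state. They unroll the steady-state Kalman filter for $s$ steps, which makes each predicted reward linear in the last $s$ actions and rewards, up to a bias. Their algorithm, LARL, runs LinUCB on this context. They leave open how $s$ should depend on the environment.

In a fixed environment, the bias decays geometrically in $s$. The decay is arbitrarily slow, however, when the state is persistent and its noise is small. These are exactly the environments in which the state can be tracked well. We ask how much of the resulting loss is forced by the context, and how much a better algorithm could remove.

The answer depends on the actions in the context. The reduction uses them only to convert rewards into measurements of the state. But each action was chosen from an earlier context, so it can carry information that is more than $s$ rounds old. Sending information this way costs reward. A lower bound must account for every such scheme.

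**Contributions.** We prove the following rates for the excess regret per round. Each is tight up to logarithmic factors.

| Environment | Last $s$ measurements only | Last $s$ actions and rewards |
|---|---|---|
| Worst case, order $2\le k\le s$ | $\sqrt{k/s}$ | $k/s$ |
| Worst case, order $1$ | $s^{-1/2}$ | $s^{-3/2}$ |
| Slow drift (Section 6) | $1/s$ | $\sigma_z/s$ |

The last column is our main result (Theorems 4.1, 4.2, 5.1 and 6.1). The middle column is the baseline, and it follows from standard arguments. The worst-case rates remain attainable when the parameters are unknown (Corollary 5.2).

## 2 Related Works

### 2.1 Bandits with Latent Dynamics

Gornet et al. (2022), Gornet and Sinopoli (2024) and Trella et al. (2024) predict rewards from a finite window. They control the truncation error through the stability of the filter. Jin et al. (2026) use a lagged action and reward as context for a finite hidden state, and observe that this context can leave an approximation error. Gornet et al. (2025) lower bound dynamic regret by that of a Kalman oracle. We study the regret that a finite context adds to this floor.

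### 2.2 Finite Windows and Finite Memory

Kara and Yüksel (2022) show that window policies are near-optimal under filter stability. Kutay et al. (2026) give examples in which window controllers cannot be exactly optimal. The closest result that needs no stability is due to Sharan et al. (2018). They show that a window of length $s$ predicts with $\ell_1$ error $O(\sqrt{I/s})$, where $I$ is the mutual information between past and future, and that this is tight. Proposition 3.3 is a Gaussian version of their result. We show that a decision maker can beat the square-root rate, and by how much.

Bandit rules that recall only their last few rounds go back to Robbins (1956) and Smith and Pyke (1965). The use of decisions as memory is also classical; see Cover (1969) and Drakopoulos et al. (2013). Those works concern a fixed unknown hypothesis. Our contribution is the optimal cost of such memory when a moving state must be tracked.

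## 3 Problem Setting

### 3.1 Notation

We write $y_{i:j}=(y_i,\dots,y_j)$. Norms are Euclidean or operator norms, and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The history through round $t$ is $\mathcal H_t$, and $U$ is the agent's independent random seed. The context $\Phi_t(s)$ lists the actions and rewards of rounds $t-s,\dots,t-1$, with blanks before round 1. Throughout, $s\ge2$.

### 3.2 Latent Auto-Regressive Bandits

**Definition 3.1** (The class $\mathcal M_k$). An instance has a finite set $\mathcal A$ of at least two actions and a stationary latent process
$$z_t=\sum_{j=1}^k\gamma_jz_{t-j}+\xi_t,\qquad \xi_t\overset{\text{i.i.d.}}\sim\mathcal N(0,\sigma_z^2),\qquad t\in\mathbb Z.$$
Its companion matrix has spectral radius below one, $\sigma_z>0$, and $\operatorname{Var}z_t\le1$. In round $t\ge1$ the agent selects $a_t$ and observes
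$$r_t=\mu_{a_t}+\beta_{a_t}y_t,\qquad y_t=z_t+v_t.$$
The $v_t$ are i.i.d. $\mathcal N(0,1)$ and independent of $z$. The arm parameters satisfy $|\mu_a|\le1$ and $0<|\beta_a|\le1$.

This is the model of Trella et al. with a centered stationary state, $\sigma_r=1$, and bounded scales. We call $y_t$ the *measurement*. Our lower bounds use the *symmetric arms* of their experiments: $\mathcal A=\{-1,+1\}$, $\mu_a=0$ and $\beta_a=a$.

### 3.3 Regret

Let $f_a(x)=\mu_a+\beta_ax$, $g=\max_af_a$ and $\Delta_a=g-f_a$. Each $\Delta_a$ is 2-Lipschitz and satisfies $0\le\Delta_a(x)\le2+2|x|$. Define
$$\hat z_t^{(m)}=\mathbb E[z_t\mid y_{t-m:t-1}],\qquad \tilde z_t=\mathbb E[z_t\mid y_j,\ j<t],$$
and let $P_m$ and $P$ be their mean squared errors. Thus $\tilde z_t$ is the steady-state Kalman prediction.

The error $z_t-\tilde z_t$ is independent of $U$ and of the past measurements. The expected regret against the dynamic oracle therefore splits as
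$$\operatorname{Regret}(T):=\sum_{t=1}^T\mathbb E\Delta_{a_t}(z_t)=TR_{\rm KF}+\sum_{t=1}^T\mathbb E\Delta_{a_t}(\tilde z_t).\tag{1}$$
Here $R_{\rm KF}=\mathbb E[g(z_t)-g(\tilde z_t)]$ is the regret per round of the Kalman agent, which plays the best action at $\tilde z_t$. The *excess regret* of an agent is
$$\mathcal E=\limsup_{T\to\infty}\operatorname{Regret}(T)/T-R_{\rm KF}\ \ge0 .$$
All our lower bounds also hold with $\liminf$.

### 3.4 Agents with a Finite Context

**Definition 3.2** (Context-$s$ agent). An agent is a *context-$s$ agent* if, for every $D\ge1$, there are measurable maps $\pi_t$ such that
$$\sum_{t\le T}\mathbb P\big(a_t\ne\pi_t(\Phi_t(s),\mathcal H_{t-D},U)\big)=o(T).$$

The definition permits learning, while requiring recent information to pass through the context. It covers every rule $a_t=\pi_t(\Phi_t(s),U)$, including rules that depend on the true parameters. It also covers agents that replace their rule, using the whole history, an expected $o(T)$ times. For these, take $\pi_t$ to be the rule held $D$ rounds earlier.

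In particular, it covers LARL with the rarely switching updates of Abbasi-Yadkori et al. (2011), or with any update schedule of density zero. We do not claim that it covers updating in every round. Some restriction is necessary, since unrestricted refitting in every round can implement any policy.

We call a rule *measurement-only* if $a_t=\pi_t(y_{t-s:t-1},U)$. The greedy rule for the true linear parameters in Lemma 3.3 of Trella et al. has this form.

**Proposition 3.3** (Baseline). *For $1\le k\le s$, the worst-case excess regret over $\mathcal M_k$ of the best measurement-only rule lies between $0.23\sqrt{k/s}$ and $\sqrt{2k\log(1+s/k)/s}$.*

*Proof.* See Appendix A.2.

## 4 Lower Bounds

The proofs consider a stretch of $s$ rounds in which one action is clearly best, followed by a change of the best action. An agent that rarely deviates during the stretch has erased most of what it knew. An agent that deviates often has already paid.

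**Theorem 4.1.** *Let $2\le k\le s$ and $\sigma_0>0$. There is an instance in $\mathcal M_k$ with symmetric arms and $\sigma_z\le\sigma_0$ on which every context-$s$ agent has*
$$\mathcal E\ge\frac{c\,k}{s\log(es/k)}.$$

*Proof.* See Appendix A.4.

**Theorem 4.2.** *For every $s$, there is an instance in $\mathcal M_1$ with symmetric arms on which every context-$s$ agent has $\mathcal E\ge cs^{-3/2}$.*

*Proof.* See Appendix A.5.

Theorem 4.1 does not weaken as $\sigma_z\to0$. For rules fixed in advance, its proof gives $\operatorname{Regret}(T)\ge cTk/(s\log(es/k))$ at every horizon $T\ge Cs$. Small state noise alone therefore cannot make their regret sub-linear at a fixed $s$. This is consistent with the sub-linear guarantee of Trella et al., which requires the companion matrix to have operator norm below one. That condition excludes every $k\ge2$, because the matrix then has a row of norm one.

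## 5 A Checkpointed Kalman Algorithm

The algorithm occasionally writes a rounded filter state into its actions and later reads it back. It uses rare patterns in the measurements as markers, as in finitary coding (Keane and Smorodinsky, 1977). It therefore needs neither a clock nor a random seed.

### 5.1 The Algorithm

Let $x_t$ be $(z_t,\dots,z_{t-k+1})^\top$ multiplied by the inverse square root of its covariance. Then $\operatorname{Cov}x_t=I$, $x_{t+1}=Ax_t+w_{t+1}$ with independent noise, and $z_t=\psi^\top x_t$ with $\|\psi\|\le1$. Put $\hat x_t^{(m)}=\mathbb E[x_t\mid y_{t-m:t-1}]$, and call $m$ the *age*. The Kalman recursion has deterministic gains $L_m$:
$$\hat x_{t+1}^{(m+1)}=F_m\hat x_t^{(m)}+L_my_t,\qquad F_m=A-L_m\psi^\top.\tag{2}$$

Set $n=\lfloor s/3\rfloor$, $N=s^{10}$ and $q=320(\log s)/n$. A *message* consists of an integer age in $[1,2N]$ and a point of the grid $(N^{-3}\mathbb Z\cap[-N,N])^k$. It takes $B\le Ck\log s$ bits. We use the algorithm when $s$ is large and $qB\le1/16$, which implies $12B\le n$.

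Let $\operatorname{gap}(x)$ be the difference between the two largest values $f_a(x)$. This function is 2-Lipschitz. Ties between actions are broken in a fixed order. Given a threshold $H$, we use the following terms.

- Round $\tau$ *rings* if the fractional part of $y_{\tau-1}$ is below $q$. The ring is *isolated* if none of the previous $2B$ rounds rings.
- Round $\tau>n$ is a *checkpoint* if it is an isolated ring and $\operatorname{gap}(\hat z_\tau^{(n)})\le H$.
- The *parent* of round $t$ is the latest checkpoint in $[t-n,t-2B]$, if there is one.

**Algorithm 1** (Checkpointed Kalman). Play a fixed action in the first $n$ rounds. In round $t>n$:

1. **Read.** If $t$ has a parent $\tau$ whose message has age $\nu\le N$, run (2) from round $\tau$ to round $t$, starting from the stored point and age. Call the result $\bar x_t$, and set $\nu_t=\nu+t-\tau$.
2. **Restart.** Otherwise set $(\nu_t,\bar x_t)=(n,\hat x_t^{(n)})$.
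3. **Write.** The message of a checkpoint $\tau$ is $\nu_\tau$ together with the grid point nearest to $\bar x_\tau$. If $t=\tau+2j$ for a checkpoint $\tau$ and $0\le j<B$, play the best or the second-best action at $\hat z_\tau^{(n)}$, according to bit $j+1$ of that message.
4. **Exploit.** In all other rounds play $d_t=\arg\max_af_a(\psi^\top\bar x_t)$.

Checkpoints are more than $2B$ rounds apart, so messages never overlap. A checkpoint and its two actions are determined by the $n$ preceding measurements. Hence $(\nu_t,\bar x_t)$ is a function of the last $2n$ rounds, and $a_t$ is a function of the last $2n+2B\le s$ rounds. The blanks in the context identify the initial rounds. Algorithm 1 is thus a single deterministic function of $\Phi_t(s)$.

### 5.2 Regret Bound

**Theorem 5.1.** *Let $1\le k\le s$. Every instance in $\mathcal M_k$ has a deterministic, time-invariant rule $a_t=\pi(\Phi_t(s))$ with $\operatorname{Regret}(T)\le T(R_{\rm KF}+\epsilon_k(s))$ for all $T\ge s^{12}$, where*
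$$\epsilon_k(s)=\frac{Ck\log^2s}{s}\quad(k\ge2),\qquad \epsilon_1(s)=\frac{C\log^{7/2}s}{s^{3/2}}.$$

*Proof.* See Appendix A.6.

The bound depends on neither the number of actions nor the stability margin. For $k\ge2$ it is the cost of writing. For $k=1$, a filter with long memory forces the state to move slowly, up to an alternating sign. Messages are then needed only when two actions are nearly tied, and this saves a factor of about $\sqrt s$. Theorem 4.1 shows that the saving already disappears at $k=2$.

**Corollary 5.2** (Unknown parameters). *Given only $\mathcal A$ and $k\le s$, one context-$s$ agent achieves $\mathcal E\le2\epsilon_k(s)$ on every instance of $\mathcal M_k$ with action set $\mathcal A$.*

*Proof.* See Appendix A.7.

## 6 A Slowly Drifting State

We now determine the dependence on the noise level in a basic family. Take symmetric arms and
$$z_t=\sqrt{1-\sigma^2}\,z_{t-1}+\xi_t,\qquad\sigma_z=\sigma .$$
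The state has variance one, and the Riccati equation gives $P=\sigma$. Hence $R_{\rm KF}=\sqrt{2/\pi}\,(1-\sqrt{1-\sigma})$ is of order $\sigma$. The filter has memory of order $1/\sigma$.

**Theorem 6.1.** *Let $\sigma\le c$, $\Lambda=\log(1/\sigma)$ and $C\Lambda\le s\le c/(\sigma\Lambda)$. Over context-$s$ agents,*
$$\frac{c\,\sigma}{s\Lambda}\le\inf\mathcal E\le\frac{C\sigma\Lambda^4}{s}.$$
*The upper bound is attained by a deterministic rule that is periodic in $t$. The best measurement-only rule has $c/s\le\mathcal E\le C(\log s)/s$.*

*Proof.* See Appendix A.8.

With $s=\lceil\Lambda^5\rceil$, an agent attains regret $(1+o(1))R_{\rm KF}$ per round as $\sigma\to0$. A measurement-only rule needs $s\ge c/\sigma$ even to come within a factor of two of $R_{\rm KF}$.

## 7 Conclusion and Future Work

Up to logarithms, a worst-case excess regret of $\epsilon$ requires a context of length $k/\epsilon$ for $k\ge2$, and $\epsilon^{-2/3}$ for $k=1$. Measurement-only rules require $k/\epsilon^2$. The truncation error of the contextual reduction can thus be improved polynomially, and our lower bounds show where the improvement ends.

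### 7.1 Future Work

Logarithmic gaps remain. Our rules are nonlinear, and we do not know how much of their advantage a linear rule can obtain. We have not optimized the horizon in Theorem 5.1, and Corollary 5.2 is asymptotic. The best joint choice of $s$ and a learning algorithm at a given horizon remains open.

## A Proofs

### A.1 Two Lemmas on the Filter

Let $Y$ collect the measurements of any $m$ rounds. Regressing $Y$ on $x_t$ gives
$$Y=\Xi x_t+e,\qquad \operatorname{Cov}e\succeq I,\qquad \operatorname{tr}\Xi^\top\Xi\le m,\tag{3}$$
with $e$ Gaussian and independent of $x_t$. Indeed, $e$ contains the independent noise $v$, and the squared norm of each row of $\Xi$ is at most $\operatorname{Var}z_t$.

**Lemma A.1.** *For $m\ge1$,*
$$\mathbb E(\tilde z_t-\hat z_t^{(m)})^2=P_m-P\le\frac{2k}{m}\log\Big(1+\frac mk\Big),\qquad \mathbb E\sup_{j\ge m}|\tilde z_t-\hat z_t^{(j)}|\le3\sqrt{P_m-P}.$$

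*Proof.* The equality follows from orthogonality. Since $P_j$ is nonincreasing and at most one, the chain rule gives
$$I(y_{1:m};y_{\le0})=\frac12\sum_{j=0}^{m-1}\log\frac{1+P_j}{1+P}\ge\frac m4(P_m-P).$$
The two groups of measurements are independent given $x_1$. By data processing and (3), the left side is at most $\frac12\log\det(I+\Xi^\top\Xi)\le\frac k2\log(1+m/k)$.

The sequence $(\hat z_t^{(j)}-\hat z_t^{(m)})_{j\ge m}$ is a martingale. Doob's inequality bounds the $L^2$ norm of its largest absolute value by $2\sqrt{P_m-P}$. The triangle inequality finishes the proof. ∎

**Lemma A.2.** *The error covariance $\Pi_m$ of $\hat x_t^{(m)}$ satisfies $\Pi_m\succeq I/(m+1)$. Moreover, $\|F_j\cdots F_m\|\le\sqrt{m+1}$ for $j\ge m$, and $\|\hat x_t^{(m)}\|\le\|y_{t-m:t-1}\|$.*

*Proof.* By (3), $\Pi_m^{-1}=I+\Xi^\top(\operatorname{Cov}e)^{-1}\Xi\preceq(m+1)I$. The next filter error is $F_m$ times the current error plus independent noise, so $\Pi_{m+1}\succeq F_m\Pi_mF_m^\top$. For $\Psi=F_j\cdots F_m$, it follows that
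$$\Psi\Psi^\top/(m+1)\preceq\Psi\Pi_m\Psi^\top\preceq\Pi_{j+1}\preceq I.$$
Finally, write $\hat x_t^{(m)}=KY$ with $Y=y_{t-m:t-1}$. Then $KK^\top\preceq K(\operatorname{Cov}Y)K^\top\preceq I$. ∎

### A.2 Proof of Proposition 3.3

The best measurement-only rule is greedy at $\hat z_t^{(s)}$. Its excess regret is $\mathbb Eg(\tilde z_t)-\mathbb Eg(\hat z_t^{(s)})\le\sqrt{P_s-P}$, so Lemma A.1 gives the upper bound. For symmetric arms and $V=\operatorname{Var}z_t$, the excess regret equals
$$\sqrt{2/\pi}\,\big(\sqrt{V-P}-\sqrt{V-P_s}\big).\tag{4}$$
Take $z_t=\gamma z_{t-k}+\xi_t$ with $V=k/s$, and let $\gamma\uparrow1$. For each $m$, we have $P_m\to V/(1+\lfloor m/k\rfloor V)$. Hence $P\to0$ and $\lim P_s\ge V/2$. The limit of (4) exceeds $0.23\sqrt V$. ∎

### A.3 Reduction to One Block

Fix $\ell>s$ and $D\ge1$, and cut time into blocks of $\ell$ rounds. Within a block, number the rounds $1,\dots,\ell$, and let $\mathcal G=(U,(y_j)_{j\le-D})$.

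**Lemma A.3.** *To lower bound the long-run average of $\mathbb E\Delta_{a_t}(z_t)$ or $\mathbb E\Delta_{a_t}(\tilde z_t)$ for a context-$s$ agent, we may assume that in every block*
$$a_t=\pi_t(a_{t-s:t-1},y_{t-s:t-1},\mathcal G),\qquad s<t\le\ell.\tag{5}$$

*Proof.* Apply Definition 3.2 with lag $D+\ell$. The lagged histories are functions of $\mathcal G$. Keep the first $s$ actions of each block, and generate the others recursively from the maps $\pi_t$. The new sequence differs from the original only if the agent departs from some $\pi_t$ in that block. The average probability of this event tends to zero. Both losses are dominated by variables with bounded second moments, so Cauchy–Schwarz shows that the average loss changes by $o(1)$. ∎

### A.4 Proof of Theorem 4.1

Fix a sufficiently small absolute constant $\varepsilon>0$. A context-$s$ agent is also a context-$s'$ agent for $s'\ge s$, so we may assume $s\ge\varepsilon^{-2}$. Put
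$$m=\min\{\lfloor k/2\rfloor,\lfloor\varepsilon^2s\rfloor\}\ge ck,\qquad \delta^2=\frac{\varepsilon m}s,\qquad \omega=\frac\pi{4s},\qquad \Lambda_0=\log\frac{es}m,$$
and use blocks of length $\ell=4s$.

**An ideal process.** Take independent variables $R,\tau,G,G'$. Here $\mathbb P(R>r)=e^{-r^2/2}$, $\tau$ is uniform on $[0,8s)$, and $G,G'$ are standard Gaussian vectors indexed by residues modulo $m$. Define
$$b_t=\tfrac R2\sin\omega(\tau-t),\qquad \zeta_t=b_t+\delta\big(G_{t\bmod m}\cos\omega(t-\tau)+G'_{t\bmod m}\sin\omega(t-\tau)\big).$$
By rotation invariance, $b$ and $\zeta-b$ are independent Gaussian processes. The process $\zeta$ is stationary, with autocovariance
$$c_h=\big(\tfrac14+\delta^2\mathbf 1\{m\text{ divides }h\}\big)\cos\omega h.$$
It has period $8sm$ and satisfies $\zeta_t-2\cos(m\omega)\zeta_{t-m}+\zeta_{t-2m}=0$.

**A stable instance.** For small $\lambda>0$, Lemma B.1 gives a stable AR($2m$) process $z$ whose autocovariances at lags $0,\dots,2m$ are $c_0+\lambda,c_1,\dots,c_{2m}$. Its variance is at most one, and
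$$\mathbb E\big(z_t-2\cos(m\omega)z_{t-m}+z_{t-2m}\big)^2\le6\lambda .$$
Thus $\sigma_z^2\le6\lambda$. Its autocovariances satisfy the recurrence of $\zeta$ up to an error of $\sqrt{6\lambda}$. By induction on the lag, they converge to $c_h$ as $\lambda\to0$.

For each $j$, the average of $y_{t-8sm},\dots,y_{t-8smj}$ predicts $z_t$ with mean squared error tending to $1/j$. Hence $P\to0$, and $R_{\rm KF}\le\sqrt P\to0$. It suffices to prove that, for small $\lambda$ and large $D$, each block satisfying (5) has expected dynamic regret at least $cm/\Lambda_0$.

**Coupling.** The vector $z^\circ=z_{1:\ell}-\mathbb E[z_{1:\ell}\mid\mathcal G]$ is a nondegenerate Gaussian vector independent of $\mathcal G$. It converges to $z_{1:\ell}$ in $L^2$ as $D\to\infty$. Realize the ideal process on the block as
$$\zeta_{1:\ell}=(\operatorname{Cov}\zeta_{1:\ell})^{1/2}(\operatorname{Cov}z^\circ)^{-1/2}z^\circ .$$
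Then draw $(R,\tau,G,G')$ from its conditional law given $\zeta_{1:\ell}$, using fresh randomness. These variables are independent of $\mathcal G$, and $v_{1:\ell}$ is independent of $(z,R,\tau,G,G',\mathcal G)$. Taking $\lambda$ small and then $D$ large makes $\mathbb E\|z_{1:\ell}-\zeta_{1:\ell}\|^2$ arbitrarily small.

From now on, condition on $\{1\le R\le2,\ 2s\le\tau\le3s\}$. This event has constant probability, and regret is nonnegative outside it. We may assume that, conditionally, $\mathbb E\|z_{1:\ell}-\zeta_{1:\ell}\|^2\le\eta^2$, with $\eta\le\delta/20$ as small as we wish. Set
$$p=\frac1s\sum_{t\le s}\mathbb P(a_t=-1),\qquad p_*=\frac{\varepsilon m}{s\Lambda_0}.$$

**Case 1: $p\ge p_*$.** For $t\le s$, the angle $\omega(\tau-t)$ lies in $[\pi/4,3\pi/4]$, so $b_t>0.35$. Since $(m/s)\Lambda_0\le1$, we have $\delta^4\le\varepsilon p_*$. Markov's inequality, applied to the fourth moment of $\zeta_t-b_t$ and the second moment of $z_t-\zeta_t$, gives
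$$\mathbb P(z_t<1/4)\le C\delta^4+C\eta^2\le p_*/2 .$$
In expectation, at least $sp_*/2$ rounds have both $a_t=-1$ and $z_t\ge1/4$. Their regret is at least $sp_*/4=\varepsilon m/(4\Lambda_0)$.

**Case 2: $p<p_*$.** By subadditivity and concavity, the entropy of $a_{1:s}$ is at most
$$sp_*\log(e/p_*)\le\varepsilon m\big(2+\log(1/\varepsilon)\big).$$
Let $S=(R,\tau,\mathcal G)$, which is independent of $G$. Comparing the conditional law of the measurements with $\mathcal N(b_{1:\ell},I)$ gives
$$I(G;y_{1:\ell}\mid S)\le I(z_{1:\ell};y_{1:\ell}\mid S)\le\tfrac12\mathbb E\|z_{1:\ell}-b_{1:\ell}\|^2\le4s\delta^2+\eta^2\le5\varepsilon m .$$
Therefore $O=(S,y_{1:\ell},a_{1:s})$ satisfies $I(G;O)\le m/32$ when $\varepsilon$ is small. By (5), every action in the block is a function of $O$.

Starting at round $\lfloor\tau\rfloor+1$, take $j=\lfloor\delta s/(20m)\rfloor$ consecutive groups of $m$ rounds. They lie inside the block. Since $m\le\varepsilon^2s$, we have $j\ge1$, and hence $j\ge\delta s/(40m)$.

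Fix a group. Let $t(i)$ be its round with residue $i$, and put $u_i=a_{t(i)}$. Lemma B.2 gives $\mathbb E\langle u,G\rangle\le m/4$, so
$$\mathbb E\sum_i\big(|G_i|-u_iG_i\big)\ge m/2 .$$
In these rounds $\omega|t-\tau|\le\theta:=\delta/25$. Consequently,
$$\mathbb E|z_{t(i)}-\delta G_i|\le\theta+\delta(\theta^2/2+\theta)+\eta\le\delta/8 .$$
The loss $|x|-ax$ is 2-Lipschitz in $x$, so the group has expected regret at least $\delta m/2-\delta m/4$. The $j$ groups together contribute at least $\delta^2s/160=\varepsilon m/160$.

In both cases, the block has expected regret at least $cm/\Lambda_0$. Divide by $4s$, and take $\lambda$ small enough that $R_{\rm KF}$ is at most half of the result and $\sigma_z\le\sigma_0$. ∎

### A.5 Proof of Theorem 4.2

For $k=1$, write $\gamma=\gamma_1$. The steady-state filter is
$$\tilde z_{t+1}=\rho\tilde z_t+Ly_t=\gamma\tilde z_t+L(y_t-\tilde z_t),\qquad \rho=\frac\gamma{1+P},\quad L=\rho P,\tag{6}$$
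where $P$ is the unique positive solution of
$$\sigma_z^2=P(1+P-\gamma^2)/(1+P).\tag{7}$$
The innovation $y_t-\tilde z_t$ is $\mathcal N(0,1+P)$ and independent of the past measurements. Put $\tilde V=\operatorname{Var}\tilde z_t=L^2(1+P)/(1-\gamma^2)$.

Choose $D$ with $\gamma^{2D}\le1/2$. Call $\mathcal G$ *typical* if $\tilde z_{1-D}^2\le\tilde V$, which has probability above $1/2$. Given a typical $\mathcal G$, each $\tilde z_t$ with $t\ge1$ is Gaussian, with squared mean at most $\tilde V$ and variance in $[\tilde V/2,\tilde V]$.

Let $Q$ be the law under which $y_1,y_2,\dots$ are i.i.d. $\mathcal N(0,1+P)$. For a given $\tilde z_1$, we still define $\tilde z_t$ by (6) under $Q$.

**Lemma A.4.** *Suppose that $M\ge2$ is an integer, $1/M\le P\le2/M$ and $\gamma\ge1-1/M$. Write $X_t=\sqrt M\tilde z_t$. There are an absolute constant $c_0>0$, fixed bounded intervals $J_-,J_+\subset(0,\infty)$ of positive length, and a set $\mathcal Y$ of paths $y_{1:3M}$ with $Q(\mathcal Y)\ge c_0$, such that:*

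1. *If $X_1\in J_\pm$ and $y\in\mathcal Y$, then $X_t\ge1$ for $t\le M$, and $\pm X_t\ge1$ for $2M<t\le3M$.*
2. *Every set of paths with $Q$-probability at least $c_0/2$ has true probability at least $c$, conditionally on $\mathcal G$ and on any value $X_1\in J_-\cup J_+$.*

*Proof.* The assumptions give $\rho^{3M}\ge c$ and $c/M\le L\le2/M$. We have
$$X_t=\rho^{t-1}(X_1+W_t),\qquad W_t=\sqrt M L\sum_{j=1}^{t-1}\rho^{-j}y_j.$$
Under $Q$, the process $W$ is a Gaussian random walk with step variances between $c/M$ and $C/M$.

By Kolmogorov's inequality, there is an absolute constant $b\ge\rho^{-3M}$ with the following property. On each of $[1,M]$ and $[2M,3M]$, the walk stays within $b$ of its starting value with probability at least $1/2$. Let $\mathcal Y$ be the event that both happen and that $W_{2M}-W_M\in[-7b,-6b]$. Independence of increments gives $Q(\mathcal Y)\ge c_0$. On $\mathcal Y$, we have $|W_t|\le b$ in the first interval and $W_t\in[-9b,-4b]$ in the second. Part 1 follows with $J_-=[2b,3b]$ and $J_+=[10b,11b]$.

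For part 2, the divergence of $Q$ from the true conditional law is
$$\mathrm{KL}(Q\|\mathbb P)=\sum_{t\le3M}\frac{\mathbb E_QX_t^2}{2M(1+P)}\le C.$$
Now apply Lemma B.3. ∎

To prove the theorem, we may assume that $s$ is large. Take $\gamma=1-1/s$ and $P=1/s$, and define $\sigma_z$ by (7). Then $s\tilde V\to1/2$, so $\operatorname{Var}z_t=\tilde V+P\le1$. Apply Lemmas A.3 and A.4 with $M=s$ and $\ell=3s$, and fix a typical $\mathcal G$. Each of the events $X_1\in J_\pm$ has conditional probability at least $c$.

Let $u(y)$ be the action that (5) produces in round $3s$ when started from $a_{1:s}=(1,\dots,1)$. For some sign $\iota$, the set $\mathcal Y\cap\{u=-\iota\}$ has $Q$-probability at least $c_0/2$. With true probability at least $c$, the path lies in this set and $X_1\in J_\iota$.

On this event, either the agent plays $-1$ in one of the first $s$ rounds, or it plays $-\iota$ in round $3s$. Either way, some round has $\Delta_{a_t}(\tilde z_t)\ge2/\sqrt s$. Dividing by the block length and using (1) gives $\mathcal E\ge cs^{-3/2}$. ∎

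### A.6 Proof of Theorem 5.1

Every rule has $\mathbb E\Delta_{a_t}(\tilde z_t)\le4$. After enlarging $C$, we may therefore assume that $s$ is large and $qB\le1/16$. The first $3N$ rounds contribute at most $12s^{-2}$ to the average excess regret, so consider $t>3N$.

**Rings.** The fractional part of a unit-variance Gaussian has density within $2\sum_{j\ge1}e^{-2\pi^2j^2}<1/2$ of one. Given $z$, rounds therefore ring independently, with probabilities in $[q/2,2q]$.

Fix a parity. Consider the event that a group of $4B$ consecutive rounds has exactly one ring, located in its second half and of that parity. Its probability is at least $B(q/2)(1-8qB)\ge qB/4$, and such a ring is isolated. The interval $[t-n,t-2B]$ contains at least $n/(8B)$ disjoint groups. It therefore contains an isolated ring of the chosen parity, except with probability at most $e^{-nq/32}=s^{-10}$.

**Bad rounds.** Put $N_0=s^6$. Call a checkpoint *expired* if its age exceeds $N$. Call round $t$ *bad* if any of the following holds, and *good* otherwise:

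- $\|y_{t-2N:t-1}\|>N-1$.
- For some $t'\in[t-N_0,t]$ and some parity, $[t'-n,t'-2B]$ contains no isolated ring of that parity.
- An expired checkpoint lies in $[t-N_0-n,t]$.

The first two events have probability at most $Cs^{-4}$, by Markov's inequality and a union bound.

For the third, follow parents backwards from $t$ until reaching a restart $t_0$. Then $\nu_t=n+t-t_0\le2N$. The parent of a checkpoint, if it has one, is the preceding checkpoint. Thus the checkpoint after an expired one restarts, and expired checkpoints are more than $N-n$ rounds apart. The third event therefore holds for at most a fraction $Cs^{-4}$ of the rounds.

By Cauchy–Schwarz, bad rounds contribute at most $Cs^{-2}$ to the average of any loss $\Delta_a(z_t)$ or $\Delta_a(\tilde z_t)$, however $a$ is chosen.

**Rounding.** In a good round,
$$\|\bar x_t-\hat x_t^{(\nu_t)}\|\le1/N.\tag{8}$$
To see this, follow the chain from $t_0$ to $t$. By Lemma A.2, the exact filter states along it have norm at most $N-1$. There are at most $N$ roundings. While the state lies in $[-N,N]^k$, each rounding adds an error of at most $\sqrt kN^{-3}/2$, which later steps amplify by at most $\sqrt{N+1}$. The total is at most $1/N$. By induction, the state never leaves the cube.

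**Age.** Suppose that $t$ is good, $m\le N_0$, and every round in $[t-m,t]$ has a parent. None of those parents is expired, so none of those rounds restarts. Hence $\nu_t>m$, and (8) gives
$$\Delta_{d_t}(\tilde z_t)\le\frac2N+2\sup_{j\ge m}|\hat z_t^{(j)}-\tilde z_t|.\tag{9}$$

**Writing.** Let $\mathcal W_t$ be the event that round $t$ writes a bit. It requires one of $B$ specified rounds to ring, so $\mathbb P(\mathcal W_t\mid z)\le2qB$. Both $a_t$ and $d_t$ are functions of past measurements. Therefore
$$\mathbb E\Delta_{a_t}(\tilde z_t)=\mathbb E\Delta_{d_t}(\tilde z_t)+\mathbb E[f_{d_t}(z_t)-f_{a_t}(z_t)]\le\mathbb E\Delta_{d_t}(\tilde z_t)+\mathbb E[\mathbf 1_{\mathcal W_t}\Delta_{a_t}(z_t)].\tag{10}$$

**The case $k\ge2$.** Take $H=\infty$, so that isolated rings are checkpoints. Then (9) holds in every good round with $m=N_0$. By Lemma A.1, its right side has expectation at most $Cs^{-2}$. The last term of (10) is at most $8qB\le Ck(\log^2s)/s$. This proves the bound.

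**The case $k=1$.** Use (6), and put $\kappa=1-|\rho|$. Since $\tilde z_t-\rho^j\tilde z_{t-j}$ is a function of the last $j$ measurements, $P_j-P\le e^{-2\kappa j}$. If $\kappa\ge2(\log s)/s$, the rule that is greedy at $\hat z_t^{(s)}$ already has average excess regret at most $Cs^{-2}$.

Suppose then that $\kappa<2(\log s)/s$. Equations (6) and (7) give $P\le2\kappa$, $1-\gamma^2\le2\kappa$ and $\sigma_z^2\le8\kappa^2$. Let
$$m=\min\{N_0,\lceil2(\log s)/\kappa\rceil\}\ge s.$$
The geometric bound and Lemma A.1 together give $P_m-P\le Cs^{-4}$. For even $j\le2m$,
$$\mathbb E(z_t-z_{t-j})^2=2(\operatorname{Var}z_t)(1-\gamma^j)\le j\sigma_z^2\le C(\log^2s)/s .$$
Lemma A.1 also gives $P\le P_j\le C(\log s)/s$ for all $j\ge n$.

Set $h=C_1(\log s)^{3/2}/\sqrt s$ for a large absolute $C_1$, and take $H=6h$. By a Gaussian union bound, with probability at least $1-s^{-4}$ all of the following are at most $h/2$:

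- $|z_t-z_{t-j}|$ for even $j\le2m$;
- $|\hat z_\tau^{(n)}-z_\tau|$ for $\tau\in[t-2m,t]$;
- $|\tilde z_t-z_t|$, and $|\hat z_t^{(j)}-z_t|$ for $n\le j\le2N$.

Declare $t$ bad also when this fails. In a good round, $\tilde z_t$ and $\psi^\top\bar x_t$ are within $h$ of $z_t$. If $\operatorname{gap}(z_t)>2h$, they have the same best action, so $\Delta_{d_t}(\tilde z_t)=0$.

If $\operatorname{gap}(z_t)\le2h$, every $\tau\in[t-2m,t]$ with the parity of $t$ has $\operatorname{gap}(\hat z_\tau^{(n)})\le H$. Isolated rings of that parity in this interval are therefore checkpoints. Every round in $[t-m,t]$ then has a parent, and (9) applies. The first term of (10) thus averages to at most $Cs^{-2}$.

Finally, suppose that a good round $t$ writes for a checkpoint $\tau$. Then $t-\tau$ is even and $\Delta_{a_t}(\hat z_\tau^{(n)})\le6h$, so $\Delta_{a_t}(z_t)\le10h$. The last term of (10) averages to at most $20hqB+Cs^{-2}\le C(\log s)^{7/2}s^{-3/2}$. ∎

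### A.7 Proof of Corollary 5.2

Let $T_0=s^{12}$. The instances with rational parameters are dense. Enumerate the rules $\pi^1,\pi^2,\dots$ that Theorem 5.1 gives for them.

For a fixed sequence of $T_0$ actions, the rewards form a nondegenerate Gaussian vector. Its law is continuous in the parameters in total variation. Summing over the finitely many action sequences shows that the law of $\mathcal H_{T_0}$ is continuous uniformly over policies. Expected rewards are then also continuous uniformly over policies, because their second moments are bounded. The quantity $\mathbb Eg(\tilde z_t)$ is continuous as well, since $P$ is a uniform limit of the continuous functions $P_m$ by Lemma A.1. Hence, on the true instance, some $\pi^i$ earns at least $\mathbb Eg(\tilde z_t)-2\epsilon_k(s)$ per round over $T_0$ rounds.

The agent works in episodes of $T_0$ rounds. In each episode it runs one candidate, treating earlier rounds as blank. In stage $j$ it tests each of $\pi^1,\dots,\pi^j$ for $j^3$ episodes, and then runs the empirical winner for $j^5$ episodes. It consults the full history once per stage, so it is a context-$s$ agent.

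By the Markov property of $x$, linear functions of $y_{\le t}$ and $y_{\ge t+D}$ have correlation at most $\|A^D\|$, which decays geometrically. Lemma B.4 extends this to all square-integrable functions. With constants depending on the instance and on $s$, each test average therefore has variance $O(j^{-3})$. The expected largest error among the $j$ tests is $O(1/j)$. The same correlation bound shows that dependence between the winner and later episodes changes the stage's expected reward by $O(j)$. Testing and the last incomplete stage occupy a vanishing fraction of rounds, which proves the claim. ∎

### A.8 Proof of Theorem 6.1

**Measurement-only rules.** Here $V=1$ and $P=\sigma$, so (4) is of order $P_s-\sigma$. Lemma A.2 gives $P_s\ge1/(s+1)$, and Lemma A.1 gives $P_s-\sigma\le C(\log s)/s$.

**Lower bound.** Put $M=s\lceil1/(\sigma s)\rceil\in[1/\sigma,2/\sigma]$. Apply Lemmas A.3 and A.4 with $\ell=3M$, and fix a typical $\mathcal G$. Since $\tilde V=1-\sigma$, each $\tilde z_t$ has conditional density at least $c$ on $[0,1]$.

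Split the block into segments of $s$ rounds. Say that round $t>s$ *fires* if $\pi_t((1,\dots,1),y_{t-s:t-1},\mathcal G)=-1$. This event depends only on the measurements.

Suppose first that $Q(\text{some round fires})\le c_0/2$. By Lemma A.4, with probability at least $c/\sqrt M$, we have $X_1\in J_-$, $y\in\mathcal Y$, and no round fires. On this event, if one of the first $M/s$ segments contains only the action $+1$, the agent keeps playing $+1$ and is wrong in all of the last $M$ rounds. Otherwise it is wrong at least once in each of those segments. Each error costs at least $2/\sqrt M$. The expected excess regret of the block is therefore at least $c/s$.

Suppose instead that $Q(\text{some round fires})>c_0/2$. For $i\ge2$, let $q_i$ be the $Q$-probability that some round in segment $i$ fires. The indices with $q_i\ge\sigma^2$ satisfy $\sum q_i\ge c_0/2-3M\sigma^2\ge c_0/4$.

Fix such an $i$, and put $u=(s\Lambda)^{-1/2}$. Condition on a value in $[u,2u]$ for $\tilde z$ at the start of segment $i-1$. Over segments $i-1$ and $i$, the true law of the measurements has $Q$-density
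$$\exp\Big(\sum_t\frac{\tilde z_ty_t-\tilde z_t^2/2}{1+\sigma}\Big).$$
The contribution of the initial value to $\tilde z_t$ stays in $[u/2,2u]$. Under $Q$, the remainder is centered Gaussian with variance at most $4s\sigma^2$. Since $s\sigma\Lambda\le c$, we have $\tilde z_t\in[u/4,3u]$ throughout, except with $Q$-probability $\sigma^2/4$.

The martingale sum $\sum_t\tilde z_ty_t\mathbf 1\{|\tilde z_t|\le3u\}$ is sub-Gaussian with variance proxy $Csu^2=C/\Lambda$. It exceeds $-C$, except with $Q$-probability $\sigma^2/4$. Outside these two exceptional events, the density is at least $c$.

Integrating over the initial value, we find that with true probability at least $cuq_i$, segment $i$ contains a firing round and $\tilde z_t\ge u/4$ throughout both segments. If a round fires, then it or one of its $s$ predecessors has action $-1$, which costs at least $u/2$. Each round is counted for at most two indices $i$. The expected excess regret of the block is therefore at least $cu^2=c/(s\Lambda)$.

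In both cases, dividing by $3M$ proves the lower bound.

**Upper bound.** Divide time into frames of $n=\lfloor s/2\rfloor$ rounds. Group the frames into epochs whose common length $M$ lies in $[4\Lambda/\sigma,5\Lambda/\sigma]$. Let $\theta_j=C_2\Lambda^{3/2}/\sqrt j$ for a large absolute $C_2$.

A frame is either *idle* or *active*. An idle frame repeats one action, and the very first frame is idle. An active frame opens with the actions $+1,-1$, followed by a message. The message holds three items, as of the start of the frame:

- the sum $S$ of the measurements so far in the epoch;
- a filter value $x$;
- a held sign, which may be absent.

The two numbers are rounded to $\sigma^5\mathbb Z\cap[-\sigma^{-2},\sigma^{-2}]$. The opening and message take $B\le C\Lambda\le n$ rounds. Every measurement in the frame updates $S\leftarrow S+y$ and $x\leftarrow\rho x+Ly$. After writing, the agent plays the held sign if there is one, and $\operatorname{sign}x$ otherwise.

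At the end of a frame, the agent proceeds as follows.

1. If the frame was idle and not first in its epoch, the next frame is idle with the same action. The remaining steps are skipped.
2. If it was idle and first in its epoch, the agent takes its action as the held sign. It computes $S$ and $x$ from that frame's measurements, starting both at zero.
3. Let $j$ be the number of rounds elapsed in the epoch. If $|S|/j>\theta_j$, the test *succeeds*, and the next frame is idle with action $\operatorname{sign}S$.
4. Otherwise the next frame is active. If the epoch has just ended, the agent first resets $S$ to zero and drops the held sign.

Each action depends only on the position in the epoch, the previous frame and the current frame. This is a periodic context-$s$ rule.

Fix an epoch after the first, and consider it together with its predecessor. Let $\bar y_j$ be the mean of the first $j$ measurements of either epoch, and let $t$ be any round of either. Since $\mathbb E(z_t-z_{t-i})^2\le2i\sigma^2$ and $j\le M$,
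$$\operatorname{Var}(\bar y_j-\tilde z_t)\le C(1/j+M\sigma^2+\sigma)\le C\Lambda^2/j .$$
With probability at least $1-\sigma^4$, all these differences are at most $\theta_j/2$ in absolute value, and all $|y_t|$ and $|\tilde z_t|$ are at most $\sigma^{-1/2}$. The complement costs at most $C\sigma^2$ per round. On this event $S$ is never clipped, and rounding changes $S/j$ by at most $\sigma^5\le\theta_j/2$.

A successful test then gives the sign of $\tilde z_t$ throughout both epochs. Every idle action and held sign in the current epoch comes from a test in one of the two epochs, so it costs nothing.

The agent plays $\operatorname{sign}x$ only if all tests in the preceding epoch failed. In that case $x$ was updated throughout that epoch. Its initial error of at most $2\sigma^{-2}$ has contracted by a factor $\rho^M\le\sigma^4$. Clipping cannot increase the error, and rounding adds at most $2M\sigma^5$. These rounds cost at most $C\sigma^2$ each.

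It remains to count the writing rounds. A message follows a failed test at some $j\in\{n,2n,\dots,M\}$, and then $|\tilde z_t|\le2\theta_j$. The density of $\tilde z_t$ is bounded, so each such round has expected cost at most
$$\mathbb E\big[2|\tilde z_t|\mathbf 1\{|\tilde z_t|\le2\theta_j\}\big]\le C\theta_j^2.$$
Each value of $j$ accounts for at most one message per epoch. Therefore
$$\mathcal E\le C\sigma^2+\frac{CB}{M}\sum_{i=1}^{M/n}\frac{\Lambda^3}{in}\le\frac{C\sigma\Lambda^4}{s}.\qquad∎$$

## B Auxiliary Theorems and Lemmas

**Lemma B.1** (Yule–Walker; Brockwell and Davis, 1991, Section 8.1). *If the Toeplitz matrix of $c_0,\dots,c_p$ is positive definite, there is a stable stationary Gaussian AR($p$) process with positive noise variance and these autocovariances at lags $0,\dots,p$.*

**Lemma B.2** (after Russo and Zou, 2016). *If $G\sim\mathcal N(0,I_m)$ and $u\in\{-1,1\}^m$ is a function of $O$, then $\mathbb E\langle u,G\rangle\le\sqrt{2m\,I(G;O)}$.*

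*Proof.* The Donsker–Varadhan inequality gives $\lambda\mathbb E\langle u,G\rangle\le I(G;O)+\lambda^2m/2$ for every $\lambda>0$. Optimize over $\lambda$. ∎

**Lemma B.3** (Data processing). *For probability measures $Q,\mathbb P$ and any event $F$, we have $Q(F)\log(1/\mathbb P(F))\le\mathrm{KL}(Q\|\mathbb P)+\log2$.*

**Lemma B.4** (Kolmogorov and Rozanov, 1960). *For two jointly Gaussian families, the supremum of the correlation over their square-integrable functions equals the supremum over their linear functions.*
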